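\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\spand}{\circledast}
\newcommand{\FOS}{\mathrm{FO}(\spand)}
\newcommand{\del}[1]{\langle #1\rangle}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\lab}{\mathrm{label}}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\title{Spatial Conjunction without Auxiliary Relations Is Second-Order Logic
on Highly Connected Infinite Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Spatial conjunction splits the relations of a structure into two disjoint
parts. Kuncak and Rinard embedded second-order logic into first-order logic
with this connective. Their embedding adds one auxiliary relation for each
second-order quantifier, and it preserves meaning when these relations are
full.

We give an embedding that adds no relation at all. It applies to every
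infinite structure in which one designated binary relation is an undirected
graph that cannot be disconnected by deleting fewer vertices than the graph
has. On these structures the two logics have exactly the same expressive
power, and the translation takes polynomial time. In particular, on arbitrary
infinite structures one full binary relation replaces all the auxiliary
relations of the earlier embedding.

Among countable graphs whose degrees are all infinite, the connectivity
condition is exact: the two logics agree on all expansions of such a graph if
and only if no finite set separates it. Monadic second-order formulas can be
translated on all of these graphs. They can also be translated on finite
undirected graphs whose minimum degree is at least a constant, depending on
the formula, times the logarithm of the maximum degree.
\end{abstract}

\paragraph{Keywords:} separation logic, spatial conjunction, second-order
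logic, graph logic, expressive power

\section{Introduction}

Spatial conjunction $\spand$ is the characteristic connective of separation
logic~\cite{Reynolds} and of spatial logics for graphs~\cite{CGG}. On
relational structures, $\varphi\spand\psi$ says that the tuples can be divided
into a part that satisfies $\varphi$ and a part that satisfies $\psi$. We write
$\FOS$ for first-order logic with this connective.

Kuncak and Rinard~\cite{KR} proved that $\FOS$ and second-order logic are
equivalent for satisfiability. To simulate a quantifier $\exists P$, they add
$P$ to the vocabulary, require it to be the full relation, and use $\spand$ to
discard an arbitrary part of it. The translated formula therefore describes an
enlarged structure, with an amount of scratch space that grows with the
formula. Without scratch space, $\spand$ can be much weaker. In the closely
related graph logic of~\cite{CGG}, it gives monadic second-order logic on
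strings~\cite{DGG}, but already falls short of it on directed
forests~\cite{AD}. The results that reach weak second-order logic on heaps use
spatial implication, which allocates new cells~\cite{BDL,DD}.

This leaves the question of when $\spand$ alone expresses second-order logic
\emph{on the structure that is given}. We show that it does so whenever the
structure contains a sufficiently connected infinite undirected graph on its
universe. The graph is part of the input. Formulas may refer to it, and one
translation works for all such graphs.

An undirected edge consists of two arcs, so deleting one of them records
information while leaving the edge recoverable. This handles one quantifier.
The difficulty comes with the second: a later split may remove the remaining
arc of an edge, which damages both the graph and the stored information. The
two operands of $\spand$ are evaluated separately, so no subformula sees the
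structure both before and after the split. Our main tool,
Lemma~\ref{lem:safe}, excludes such damage by checking degrees on each side.

\paragraph{Contributions.}
Call an infinite undirected graph \emph{inseparable} if it stays connected
after the deletion of any set of vertices of smaller cardinality than the
graph.
\begin{enumerate}
\item We translate every second-order formula, in polynomial time, into an
$\FOS$ formula over the same vocabulary. The two are equivalent on all
structures in which a designated relation $E$ is an inseparable graph
(Proposition~\ref{prop:main}, our main result).
\item It follows that on infinite universes the embedding of~\cite{KR} needs
only one auxiliary relation, of arity two, whatever the number and the arities
of the quantifiers. Unary auxiliary relations do not suffice
(Proposition~\ref{prop:one}).
\item For a countable undirected graph whose degrees are all infinite, $\FOS$
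contains monadic second-order logic on the expansions of the graph. It equals
second-order logic on them exactly when the graph is inseparable
(Propositions~\ref{prop:monadic} and~\ref{prop:dichotomy}).
\item Every monadic second-order formula has an $\FOS$ equivalent on finite
undirected graphs of minimum degree at least $K\ln(\Delta+2)$, where $\Delta$
is the maximum degree and $K$ depends on the formula
(Proposition~\ref{prop:finite}). Under the exponential time hypothesis, no
single $K$ works for all formulas over all vocabularies, and the main result
fails for finite complete graphs (Proposition~\ref{prop:eth}).
\end{enumerate}
Our translations use a number of first-order variables that grows with the
formula, so they do not subsume the two-variable results of~\cite{KR}.

\section{Preliminaries}

This section fixes the structures and the logics, and isolates the one way in
which we use spatial conjunction.

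\subsection{Relational Structures}

Throughout, $\Sigma$ is a finite relational vocabulary with a binary symbol
$E$. A structure $e$ with nonempty universe $U$ assigns a relation on $U$ to
each symbol and an element of $U$ to each first-order variable. We write
$e[P:=S]$ for the structure in which $P$ denotes $S$, and abbreviate $e[E:=S]$
to $e[S]$. Second-order formulas are built from atoms, including equalities,
by $\land$, $\lnot$ and $\exists$. Second-order quantifiers range over all
relations of the given arity. The \emph{depth} of a formula is the nesting
depth of its second-order quantifiers. A formula is \emph{monadic} if these
quantifiers are all unary. We assume the axiom of choice.

A structure is \emph{undirected} if $e(E)$ is symmetric. Loops are allowed, and
the other relations are arbitrary. In its \emph{graph}, $u$ and $v$ are
adjacent if $u\ne v$ and $(u,v)\in e(E)$.

Let $G$ be a graph with $\kappa$ vertices, where $\kappa$ is infinite. We say
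that $G$ has \emph{full degree} if every vertex has $\kappa$ neighbours. It is
\emph{inseparable} if $G-C$ is connected whenever $|C|<\kappa$. An inseparable
graph has full degree, since deleting the neighbours of a vertex isolates it.
Examples are the complete graph $K_\kappa$, the complete bipartite graph
$K_{\kappa,\kappa}$, and the countable random graph. Repeatedly joining pairs
of vertices by long new paths gives examples of arbitrarily large girth.

\subsection{Spatial Conjunction}

We use the semantics of~\cite{KR}. Thus $e\models\varphi_1\spand\varphi_2$ if
there are $e_1\models\varphi_1$ and $e_2\models\varphi_2$, with the same
universe and first-order values as $e$, such that $e(P)$ is the disjoint union
of $e_1(P)$ and $e_2(P)$ for every $P\in\Sigma$. The \emph{$\spand$-depth} of a
formula is the nesting depth of $\spand$.

\begin{fact}[Kuncak and Rinard~\cite{KR}]\label{fact:KR}
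Every $\FOS$ formula is equivalent, on all structures, to a second-order
formula over the same vocabulary.
\end{fact}

As in~\cite{KR}, we protect a relation from a split by requiring it to be empty
on one side. For a first-order sentence $\alpha$ about $E$, let
\[
 \del{\alpha}\varphi \ \equiv\
 \Bigl(\alpha\land\bigwedge_{P\in\Sigma\setminus\{E\}}
 \forall\bar x.\,\lnot P(\bar x)\Bigr)\spand\varphi .
\]
Then $e[S]\models\del{\alpha}\varphi$ if and only if some $D\subseteq S$
satisfies $\alpha$ and $e[S\setminus D]\models\varphi$. We call a pair $(u,v)$
an \emph{arc} from $u$ to $v$, and use three sentences $\alpha$:
\begin{itemize}
\item $\f{asym}$: no arc occurs together with its reverse, so in particular
there are no loops;
\item $\f{fun}$: at most one arc leaves each vertex;
\item $\f{inj}$: at most one arc leaves and at most one arc enters each vertex.
\end{itemize}
For $S\subseteq U^2$, the \emph{closure} of $S$ is $S\cup S^{-1}$, and the set
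of \emph{one-way} arcs is $O(S)=S\setminus S^{-1}$. We write $d_S(v)$ for the
number of arcs of $O(S)$ that enter $v$.

\section{Representing Set Quantifiers using $\spand$}\label{sec:sets}

This section shows how to keep a sequence of sets in the one-way arcs of a
graph without losing the graph. Fix an undirected structure $e$, and let
$R=e(E)$. Fix also $m\ge1$, the number of sets, and a sentence
$\gamma\in\{\f{inj},\f{fun}\}$. \emph{We allow $\gamma=\f{fun}$ only when $U$
is finite.}

\subsection{Safe Deletion}

The following lemma combines a condition on the deleted part with conditions
on the relation before and after the deletion. Each of the three can be
checked separately.

\begin{lemma}\label{lem:safe}
Let $D\subseteq S\subseteq U^2$, where $D$ satisfies $\gamma$, and let
$S'=S\setminus D$. Suppose that for every $v$ the numbers $d_S(v)$ and
$d_{S'}(v)$ are finite and
\[
 d_{S'}(v)\equiv d_S(v)+1\pmod 3 .
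\]
Then $D=\{(v,f(v))\mid v\in U\}$ for a total function $f$, the relations $S$
and $S'$ have the same closure, and $O(S')$ is the disjoint union of $O(S)$ and
$\{(f(v),v)\mid v\in U\}$.
\end{lemma}

\begin{proof}
Call $v$ \emph{good} if there is $w$ with $(v,w)\in D$ and $(w,v)\in S'$, and
\emph{bad} otherwise. An arc $(w,v)$ lies in $O(S')\setminus O(S)$ exactly when
$(v,w)\in D$ and $(w,v)\in S'$. At most one arc of $D$ leaves $v$. So a good
vertex gains exactly one entering one-way arc, and a bad vertex gains none.

Call the arcs of $O(S)\setminus O(S')$ \emph{lost}. A lost arc $(u,v)$ belongs
to $D$, and its reverse is not in $S$. It is the only arc of $D$ that leaves
$u$, so $u$ is bad. On the other hand, the congruence implies that at least
two lost arcs enter every bad vertex.

If $\gamma=\f{inj}$, two arcs of $D$ cannot enter the same vertex, so no vertex
is bad. If $U$ is finite and has $b$ bad vertices, the number of lost arcs is
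at most $b$ and at least $2b$, so $b=0$. In both cases every vertex is good and
no arc is lost. In particular the reverse of each arc of $D$ remains in $S'$,
so the closure is unchanged. \qed
\end{proof}

\subsection{Layouts}

The first split will assign a colour to each vertex, recorded in its number of
entering one-way arcs. Each later split will add one such arc at every vertex.
The colour of the neighbour that this arc comes from will record one bit.

Let $q=6m+3$. A \emph{colour} is a number in $\{1,\dots,q\}$. We identify
colours, by a fixed bijection, with pairs $(\ell,r)$ consisting of a
\emph{label} $\ell\in\mathbb Z_3$ and a \emph{role} $r\in\{0,\dots,2m\}$. Given
a colouring of $U$, we call $w$ an \emph{$r$-source} of $v$ if $w$ is adjacent
to $v$, has role $r$, and satisfies $\lab(w)=\lab(v)+1$. Because labels are
taken modulo three,
\begin{equation}\label{eq:mutual}
 \text{no two vertices are sources of each other.}
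\end{equation}

A \emph{layout} is an asymmetric relation $B\subseteq R$ with the following
properties. The number of arcs of $B$ that enter each vertex $v$ is $3c(v)$ for
some colour $c(v)$. With respect to this colouring, for each
$r\in\{1,\dots,2m\}$:
\begin{description}
\item[(L1)] if $w$ is an $r$-source of $v$, then $(w,v)\notin B$;
\item[(L2)] there is a function $f_r:U\to U$, injective if $\gamma=\f{inj}$,
such that $f_r(v)$ is an $r$-source of $v$ and $(v,f_r(v))\notin B$ for all
$v$.
\end{description}
A layout also carries a \emph{pointer relation}, which we use in
Section~\ref{sec:so}:
\[
 \Pi_B=\{(w,v)\in B\mid \lab(w)\ne\lab(v)+1\}.
\]

Let $0\le i\le m$ and $X_1,\dots,X_i\subseteq U$. A relation $S$ \emph{stores}
$X_1,\dots,X_i$ over $B$ if its closure is $R$ and
\[
 O(S)=B\cup\{(g_j(v),v)\mid 1\le j\le i,\ v\in U\},
\]
where $g_j(v)$ is a $2j$-source of $v$ if $v\in X_j$, and a $(2j-1)$-source of
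$v$ otherwise. The $i$ additional arcs into $v$ come from vertices of distinct
roles, and by (L1) they are not in $B$. Hence
\begin{equation}\label{eq:degree}
 d_S(v)=3c(v)+i .
\end{equation}
For any asymmetric $B\subseteq R$, the relation $R\setminus B^{-1}$ has closure
$R$, and its set of one-way arcs is $B$. If $B$ is a layout, it therefore
stores the empty sequence over $B$.

\subsection{The Translation}

\begin{figure}[t]
\[
\begin{array}{rcl}
\multicolumn{3}{l}{\text{reading a relation that stores $i$ sets:}}\\[2pt]
\f{one}(y,x)&\equiv&E(y,x)\land\lnot E(x,y)\\[2pt]
\f{col}^i_c(x)&\equiv&\text{exactly $3c+i$ elements $y$ satisfy }
  \f{one}(y,x)\\[2pt]
\f{src}^i_r(y,x)&\equiv&\f{one}(y,x)\land\bigvee_{\ell,r'}
  \bigl(\f{col}^i_{(\ell,r')}(x)\land\f{col}^i_{(\ell+1,r)}(y)\bigr)\\[2pt]
\f{mark}^i_r(x)&\equiv&\exists y.\,\f{src}^i_r(y,x)\\[2pt]
\f{ptr}^i(y,x)&\equiv&\f{one}(y,x)\land
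  \bigwedge_{r=0}^{2m}\lnot\f{src}^i_r(y,x)\\[6pt]
\multicolumn{3}{l}{\text{checking a split:}}\\[2pt]
\f{Deg}^i&\equiv&\forall x.\,\bigvee_{c=1}^q\f{col}^i_c(x)\\[2pt]
\f{Ok}^i&\equiv&\f{Deg}^i\land\forall x.\,
  \bigl(\f{mark}^i_{2i-1}(x)\lor\f{mark}^i_{2i}(x)\bigr)\\[2pt]
\f{Lay}&\equiv&\f{Deg}^0\land
  \bigwedge_{r=1}^{2m}\bigl(\forall x.\,\lnot\f{mark}^0_r(x)\bigr)\\[2pt]
&&{}\land\bigwedge_{r=1}^{2m}
  \del{\gamma}\bigl(\f{Deg}^1\land\forall x.\,\f{mark}^1_r(x)\bigr)\\[6pt]
\multicolumn{3}{l}{\text{translation in the scope of $i$ set quantifiers:}}
  \\[2pt]
T_i(E(x,y))&=&E(x,y)\lor E(y,x)\\[2pt]
T_i(\Pi(y,x))&=&\f{ptr}^i(y,x)\\[2pt]
T_i(X_j(x))&=&\f{mark}^i_{2j}(x)\qquad(j\le i)\\[2pt]
T_i(\exists X_{i+1}.\,\psi)&=&
  \del{\gamma}\bigl(\f{Ok}^{i+1}\land T_{i+1}(\psi)\bigr)\\[2pt]
\multicolumn{3}{l}{\text{$T_i$ fixes the other atoms and commutes with
  $\land$, $\lnot$ and $\exists x$}}\\[6pt]
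\multicolumn{3}{l}{\text{translation of the whole formula:}}\\[2pt]
T(\theta)&=&\del{\f{asym}}\bigl(\f{Lay}\land T_0(\theta)\bigr)
\end{array}
\]
\caption{Translation of Set Quantifiers into Spatial Conjunction}
\label{fig:sets}
\end{figure}

Let $\theta$ be a monadic formula of depth at most $m$ over $\Sigma\cup\{\Pi\}$,
where $\Pi$ is a new binary symbol. Rename its bound variables so that a set
quantifier in the scope of exactly $i$ others binds $X_{i+1}$.
Figure~\ref{fig:sets} defines the formula $T(\theta)$, which mentions only
symbols of $\Sigma$. Two lemmas describe the effect of its splits.

\begin{lemma}\label{lem:lay}
Let $B\subseteq R$ be asymmetric and let $S=R\setminus B^{-1}$. Then
$e[S]\models\f{Lay}$ if and only if $B$ is a layout.
\end{lemma}

\begin{proof}
Since $O(S)=B$, the first line of $\f{Lay}$ says that $B$ determines a
colouring $c$ and satisfies (L1). Assume this, and fix $r\ge1$. We show that
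the $r$th conjunct of the second line is equivalent to (L2) for $r$.

Suppose that deleting $D$ witnesses the conjunct. Lemma~\ref{lem:safe} applies
and gives a function $f$. Each vertex gains exactly one entering one-way arc,
so $\f{col}^1$ reads the colouring $c$. By (L1), the only arc that can witness
$\f{mark}^1_r(v)$ is the new arc $(f(v),v)$. So $f(v)$ is an $r$-source of $v$.
Since $(f(v),v)\in S$, we have $(v,f(v))\notin B$. Thus $f$ satisfies (L2).

Conversely, let $f_r$ satisfy (L2). By (L1) and (L2), both $(v,f_r(v))$ and its
reverse lie in $S$. The set $D$ of arcs $(v,f_r(v))$ satisfies $\gamma$, and is
asymmetric by~(\ref{eq:mutual}). Deleting it adds exactly the arcs $(f_r(v),v)$
to the one-way arcs, and this witnesses the conjunct. \qed
\end{proof}

\begin{lemma}\label{lem:move}
Let $S$ store $X_1,\dots,X_i$ over a layout $B$, where $i<m$.
\begin{enumerate}
\item If $D\subseteq S$ satisfies $\gamma$ and
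$e[S\setminus D]\models\f{Ok}^{i+1}$, then $S\setminus D$ stores
$X_1,\dots,X_i,X$ over $B$ for some $X\subseteq U$.
\item Every $X\subseteq U$ arises in this way from some such $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (L1) and the definition of storing, no arc of $O(S)$ enters a vertex from
one of its $(2i+1)$-sources or $(2i+2)$-sources.

For the first claim, (\ref{eq:degree}) and $\f{Deg}^{i+1}$ give the hypothesis
of Lemma~\ref{lem:safe}. So the closure is still $R$, all old one-way arcs
remain, and each $v$ gains exactly one arc $(f(v),v)$. Hence $\f{col}^{i+1}$
reads the colouring of $B$. By $\f{Ok}^{i+1}$ and the observation above, $f(v)$
is a $(2i+1)$-source or a $(2i+2)$-source of $v$. Let $X$ be the set of $v$ for
which the latter holds.

For the second claim, put $f(v)=f_{2i+2}(v)$ for $v\in X$ and
$f(v)=f_{2i+1}(v)$ otherwise, and let $D=\{(v,f(v))\mid v\in U\}$. The ranges
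of $f_{2i+1}$ and $f_{2i+2}$ have different roles and so are disjoint. Hence
$D$ satisfies $\gamma$. The arc $(f(v),v)$ is not in $O(S)$, by the observation
above. The arc $(v,f(v))$ is not in $B$ by (L2), and is not in
$O(S)\setminus B$ by~(\ref{eq:mutual}). As the closure of $S$ is $R$, both arcs
lie in $S$. Moreover, $D$ is asymmetric by~(\ref{eq:mutual}). Deleting $D$
therefore preserves the closure and adds exactly the one-way arcs $(f(v),v)$.
So $S\setminus D$ stores $X_1,\dots,X_i,X$, and it satisfies $\f{Ok}^{i+1}$.
\qed
\end{proof}

Now let $S$ store $X_1,\dots,X_i$ over $B$. By~(\ref{eq:degree}), $\f{col}^i$
reads the colouring of $B$ in $e[S]$. Therefore $\f{ptr}^i$ defines $\Pi_B$
and, by (L1), $\f{mark}^i_{2j}$ defines $X_j$. The formula $E(x,y)\lor E(y,x)$
defines $R$. These are the atomic cases of the following equivalence, for
subformulas $\psi$ of $\theta$ in the scope of $i$ set quantifiers and for all
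values of the first-order variables:
\[
 e[S]\models T_i(\psi)\quad\Longleftrightarrow\quad
 e[\Pi:=\Pi_B]\models\psi(X_1,\dots,X_i).
\]
It follows for all such $\psi$ by induction. The first-order cases are
immediate, and the two parts of Lemma~\ref{lem:move} give the two directions
for a set quantifier. Finally, the outermost split of $T(\theta)$ deletes
$B^{-1}$ for an arbitrary asymmetric $B\subseteq R$, and by
Lemma~\ref{lem:lay} the formula $\f{Lay}$ selects the layouts. Each formula in
the first two parts of Figure~\ref{fig:sets} has size polynomial in $m$ and the
size of $\Sigma$. This proves the following.

\begin{proposition}\label{prop:sim}
Let $\theta$ be a monadic formula over $\Sigma\cup\{\Pi\}$ of depth at most
$m$. Then $T(\theta)$ is an $\FOS$ formula over $\Sigma$ of $\spand$-depth at
most $m+1$, computable in time polynomial in $m$ and the sizes of $\theta$ and
$\Sigma$. For every undirected structure $e$, finite if $\gamma=\f{fun}$,
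\[
 e\models T(\theta)\quad\Longleftrightarrow\quad
 e[\Pi:=\Pi_B]\models\theta\ \text{ for some layout }B.
\]
In particular, if $\theta$ does not mention $\Pi$ and $e$ has a layout, then
$\theta$ and $T(\theta)$ agree on $e$.
\end{proposition}

\section{Representing Second-Order Quantifiers on Inseparable Graphs}
\label{sec:so}

This section passes from sets to relations of any arity. We take
$\gamma=\f{inj}$ and construct a layout whose pointers code every pair of
vertices by a single vertex. Figure~\ref{fig:so} gives the formulas that read
this coding. A vertex $z$ codes $(a,b)$ if pointer paths lead to $z$ from $a$
and from $b$. Two sets $L$ and $M$ mark the first steps of these paths.

\begin{figure}[t]
\[
\begin{array}{rcl}
\f{reach}(v,w)&\equiv&\forall Y.\,\bigl[Y(v)\land
 \bigl(\forall x,y.\,Y(x)\land\Pi(x,y)\land\lnot M(y)\to Y(y)\bigr)\bigr]\\
 &&\qquad{}\to Y(w)\\[2pt]
\f{code}(z,a,b)&\equiv&
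 \bigl(\exists u.\,L(u)\land\Pi(a,u)\land\Pi(u,z)\bigr)\land{}\\
 &&\bigl(\exists v,w.\,M(v)\land\Pi(b,v)\land\f{reach}(v,w)
   \land\lnot L(w)\land\Pi(w,z)\bigr)\\[2pt]
\f{Pair}&\equiv&\bigl(\forall a,b.\,\exists z.\,\f{code}(z,a,b)\bigr)\land{}\\
 &&\bigl(\forall z.\ \text{at most one pair $(a,b)$ satisfies }
   \f{code}(z,a,b)\bigr)\\[6pt]
\f{tup}_0(z)&\equiv&z=z\\[2pt]
\f{tup}_{k+1}(z,x,\bar y)&\equiv&
 \exists z'.\,\f{code}(z,x,z')\land\f{tup}_k(z',\bar y)\\[6pt]
\multicolumn{3}{l}{\text{$\widehat\varphi$ is $\varphi$ with these replacements
 for each bound variable $P$ of arity $k$:}}\\[2pt]
\exists P&\mapsto&\exists X_P\\[2pt]
P(\bar x)&\mapsto&\exists z.\,X_P(z)\land\f{tup}_k(z,\bar x)\\[6pt]
\theta_\varphi&\equiv&\exists L.\,\exists M.\ \f{Pair}\land\widehat\varphi
\end{array}
\]
\caption{Translation of Second-Order Quantifiers into Set Quantifiers}
\label{fig:so}
\end{figure}

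\begin{lemma}\label{lem:exists}
Let $e$ be an infinite undirected structure whose graph has full degree, and
let $m\ge1$. Then $e$ has a layout $B$. If the graph is inseparable, there are
a layout $B$ and sets $L,M$ such that $\f{Pair}$ holds for $\Pi=\Pi_B$.
\end{lemma}

\begin{proof}
Let $\kappa=|U|$. We have one task for each vertex and, in the inseparable
case, one task for each pair $(a,b)\in U^2$. Arrange the tasks in order type
$\kappa$. We carry them out in turn, colouring vertices and adding to the
initially empty sets $B$, $L$ and $M$. A vertex is \emph{fresh} while it has no
colour. Every task colours finitely many vertices, so fewer than $\kappa$
vertices are coloured at any stage. A task starts by giving colour $1$ to those
of its own one or two vertices that are still fresh. It continues as follows.

\emph{The task for $(a,b)$.} Choose distinct fresh vertices $u,z,v_1$ such that
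$u$ is adjacent to $a$, $z$ to $u$, and $v_1$ to $b$. By inseparability, the
fresh vertices other than $u$ contain a path $v_1,\dots,v_n,z$ with $n\ge1$.
Add to $B$ the arcs of
\[
 a\to u\to z\qquad\text{and}\qquad b\to v_1\to\dots\to v_n\to z .
\]
Give $u$ the colour of $a$, and give each $v_j$ the colour of $b$. Give $z$ a
colour whose label $\ell$ satisfies $\ell+1\notin\{\lab(a),\lab(b)\}$. Add $u$
to $L$ and $v_1$ to $M$.

\emph{The task for $v$.} Let $p$ be the number of arcs of $B$ that enter $v$ so
far. These can only come from a pair task in which $v$ was fresh, so $p\le2$.
Choose $3c(v)-p+2m$ distinct fresh neighbours of $v$, and give them the label
$\lab(v)+1$. Give role $0$ to $3c(v)-p$ of them, and add the arcs from these to
$v$ to $B$. Give the others the roles $1,\dots,2m$, and call them
$f_1(v),\dots,f_{2m}(v)$.

We check that $B$ is a layout. After the task for $v$, no further arc into $v$
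is added, so exactly $3c(v)$ arcs enter $v$. Say that a task \emph{uses} an edge
if it puts one of its arcs into $B$ or chooses it as $\{v,f_r(v)\}$. An edge
used by a task has an endpoint that was fresh before the task, and both
endpoints are coloured afterwards. The edges used within a task are distinct.
So no edge is used twice. Hence $B$ is asymmetric and $(v,f_r(v))\notin B$.
Each $f_r$ is injective because its values were chosen fresh. This gives (L2).
Every arc $(w,v)$ added by a pair task has $\lab(w)\ne\lab(v)+1$, and every arc
added by a vertex task comes from a $0$-source. This gives (L1), and shows that
$\Pi_B$ consists exactly of the arcs added by pair tasks.

It remains to check $\f{Pair}$. The vertex $z$ of the task for $(a,b)$
satisfies $\f{code}(z,a,b)$, with witnesses $u$, $v_1$ and $v_n$. Conversely,
suppose that $\f{code}(z,a',b')$ holds. Then $z$ has a $\Pi_B$-predecessor in
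$L$ and another outside $L$. So $z$ is the final vertex of the task for some
$(a,b)$, and these predecessors are the vertices $u$ and $v_n$ of that task.
The only predecessor of $u$ is $a$, so $a'=a$. The formula $\f{reach}$ gives a
$\Pi_B$-walk that ends at $v_n$, starts in $M$, and has no later vertex in $M$.
Each $v_j$ has exactly one predecessor, and $v_1$ is the only $v_j$ in $M$.
Tracing the walk backwards shows that it starts at $v_1$. The only predecessor
of $v_1$ is $b$, so $b'=b$. \qed
\end{proof}

Let $\varphi$ be a second-order formula over $\Sigma$ of depth $s$, with its
bound relation variables distinct from the symbols of $\Sigma$. Suppose that
$\f{Pair}$ holds for some $\Pi,L,M$. By induction on $k$, the formula
$\f{tup}_k$ relates each $z$ to at most one $k$-tuple, and each $k$-tuple to at
least one $z$. The map
\[
 X\ \mapsto\ \{\bar a\mid \f{tup}_k(z,\bar a)\text{ for some }z\in X\}
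\]
therefore takes the subsets of $U$ onto the subsets of $U^k$. By induction on
subformulas, $\widehat\varphi$ is then equivalent to $\varphi$.

Thus $\theta_\varphi$ implies $\varphi$ under every interpretation of $\Pi$. On
an inseparable graph, $\varphi$ implies $\theta_\varphi$ when $\Pi$ is the
pointer relation of Lemma~\ref{lem:exists}. The formula $\theta_\varphi$ is
monadic and has depth at most $s+3$. Take $m=s+3$ and
$\varphi^*=T(\theta_\varphi)$. Proposition~\ref{prop:sim} and
Fact~\ref{fact:KR} now give our main result.

\begin{proposition}\label{prop:main}
From a vocabulary $\Sigma$ containing $E$ and a second-order formula $\varphi$
over $\Sigma$ of depth $s$, one can compute in polynomial time an $\FOS$
formula $\varphi^*$ over $\Sigma$, of $\spand$-depth at most $s+4$, such that
\[
 e\models\varphi\quad\Longleftrightarrow\quad e\models\varphi^*
\]
for every infinite undirected structure $e$ whose graph is inseparable. On
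these structures, $\FOS$ and second-order logic have the same expressive power.
\end{proposition}

Monadic formulas need no pairs. For them, the first part of
Lemma~\ref{lem:exists} and Proposition~\ref{prop:sim} suffice.

\begin{proposition}\label{prop:monadic}
For every monadic formula over $\Sigma$ there is an $\FOS$ formula over
$\Sigma$ that is equivalent to it on all infinite undirected structures whose
graph has full degree.
\end{proposition}

\section{Consequences and Limits of the Equivalence}

We now examine the hypotheses of Proposition~\ref{prop:main}, apply it to
arbitrary infinite structures, and turn to finite ones.

\subsection{Connectivity is Necessary}

A small separator limits what a formula can compare across it. Recall that an
infinite cardinal $\kappa$ is a \emph{strong limit} if $\mu<\kappa$ implies
$2^\mu<\kappa$. In particular $\aleph_0$ is one.

\begin{lemma}\label{lem:cut}
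Let $\kappa$ be a strong limit. Let $U$ be the disjoint union of $A$, $C$ and
$A'$, where $|A|=|A'|=\kappa$ and $|C|<\kappa$. Let $e$ be a structure on $U$
in which no tuple meets both $A$ and $A'$. Then no $\FOS$ sentence expresses,
on all expansions of $e$ by binary relations $P$ and $Q$, that $P$ and $Q$ are
isomorphic as relations on their fields.
\end{lemma}

\begin{proof}
Consider all structures on $U$, over the expanded vocabulary, in which no tuple
meets both $A$ and $A'$. This class is closed under splitting. The \emph{right
part} of such a structure consists of the tuples that meet $A'$, and the
\emph{left part} of the other tuples. A \emph{placement} assigns each of
finitely many variables to $A$, to $A'$, or to a specific element of $C$. We
include the values of variables placed in $A$ in the left part, and those of
variables placed in $A'$ in the right part. The structures with a given
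placement then form a Cartesian product. A \emph{rectangle} is the product of
a set of left parts and a set of right parts.

We claim that for each formula $\psi$ there is $\mu<\kappa$ such that, for every
placement covering its free variables, the models of $\psi$ form a union of at
most $\mu$ rectangles. An atom with variables placed in both $A$ and $A'$ is
false, and any other atom depends on only one part. Given bounds $\mu$ and
$\mu'$ for the operands, we obtain the bound $\mu\mu'$ for a conjunction and
$2^\mu$ for a negation. For $\exists x$ we obtain $(|C|+2)\mu$, since a
projection of a rectangle is a rectangle. For $\spand$ we obtain $\mu\mu'$: the
left and right parts are split independently, so the structures that split into
members of two given rectangles form a rectangle. All these bounds are below
$\kappa$, which proves the claim.

For each ordinal $\alpha<\kappa$, choose reflexive well-orders $P_\alpha$ and
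$Q_\alpha$ of type $\alpha$ on subsets of $A$ and of $A'$, respectively. If a
sentence holds in all $\kappa$ expansions $(e,P_\alpha,Q_\alpha)$, then two of
them lie in one of its rectangles. So it also holds in $(e,P_\alpha,Q_\beta)$
for some $\alpha\ne\beta$. \qed
\end{proof}

The property in Lemma~\ref{lem:cut} is second-order definable. Suppose that $G$
has full degree and $\kappa$ vertices, and that $G-C$ is disconnected for some
$C$ with $|C|<\kappa$. Every component of $G-C$ then has $\kappa$ vertices. If
$\kappa$ is a strong limit, the lemma applies with one component as $A$ and the
union of the others as $A'$. Together with Proposition~\ref{prop:main}, this
gives a characterization.

\begin{proposition}\label{prop:dichotomy}
Let $G$ be an undirected graph of full degree whose cardinality is $\aleph_0$
or any other strong limit. Then $\FOS$ and second-order logic have the same
expressive power on the expansions of $G$, for every finite vocabulary, if and
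only if $G$ is inseparable.
\end{proposition}

\subsection{One Auxiliary Relation Suffices on Infinite Structures}

An arbitrary infinite structure becomes an undirected structure with an
inseparable graph when we add a full binary relation. So
Proposition~\ref{prop:main} applies to it. If we add only unary relations to a
countably infinite set, Lemma~\ref{lem:cut} applies with $C=\emptyset$. This
determines the least auxiliary vocabulary for an embedding in the style
of~\cite{KR}.

\begin{proposition}\label{prop:one}
Let $\varphi$ be a second-order formula over a vocabulary without $E$. For every
infinite structure $e$ over that vocabulary, $e\models\varphi$ if and only if
$e[E:=U^2]\models\varphi^*$. No translation into $\FOS$ achieves this with full
unary relations in place of $E$, even if their number may depend on $\varphi$.
\end{proposition}

\subsection{Monadic Second-Order Logic on Finite Graphs of Large Degree}

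On finite graphs we take $\gamma=\f{fun}$. Suppose that a colouring gives every
vertex at least $3q$ neighbours of each colour. For each $v$, put into $B$ the
arcs to $v$ from exactly $3c(v)$ of its $0$-sources, and let $f_r(v)$ be any
$r$-source of $v$. Then (L1) holds, and~(\ref{eq:mutual}) shows that $B$ is
asymmetric and satisfies (L2). So $B$ is a layout. We find the colouring by the
Lov\'asz local lemma.

\begin{fact}[see~\cite{AS}]
Suppose that each of finitely many events has probability at most $p$ and is
mutually independent of all but at most $d$ of the others. If
$\exp(1)\,p\,(d+1)\le1$, then with positive probability none of them occurs.
\end{fact}

Let the graph have minimum degree $\delta\ge1$ and maximum degree $\Delta$.
Colour its vertices independently and uniformly. For each $v$, fix $3q$
disjoint groups of $\lfloor\delta/(3q)\rfloor$ neighbours, and consider the
event that one of these groups misses a colour. Its probability is at most
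\[
 3q^2(1-1/q)^{\lfloor\delta/(3q)\rfloor}
 \ \le\ 3q^2\exp\bigl(1-\delta/(3q^2)\bigr).
\]
It is mutually independent of the events of the vertices that have no common
neighbour with $v$, so we may take $d=\Delta^2-1$. The required colouring
therefore exists if
\[
 \delta\ \ge\ 3q^2\bigl(2+\ln(3q^2)+2\ln\Delta\bigr).
\]
Since $q$ depends only on $m$, Proposition~\ref{prop:sim} yields the following.

\begin{proposition}\label{prop:finite}
For every monadic formula $\varphi$ over $\Sigma$ there are a constant $K>0$
and an $\FOS$ formula over $\Sigma$ that is equivalent to $\varphi$ on all
finite undirected structures whose graph satisfies $\delta\ge K\ln(\Delta+2)$.
\end{proposition}

The condition holds for all $d$-regular graphs once $d$ is large enough. It
also holds for all graphs with $n$ vertices and minimum degree at least
$K\ln(n+1)$, and hence for almost all finite graphs.

\subsection{Limits on Finite Structures}

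The finite result is weaker than the infinite one in two ways: it covers only
monadic formulas, and $K$ depends on the formula. The exponential time
hypothesis (ETH) rules out removing either restriction.

\begin{fact}[Impagliazzo, Paturi and Zane~\cite{IPZ}]\label{fact:eth}
Under ETH there is $\varepsilon>0$ such that satisfiability of 3-CNF formulas
with $N$ clauses cannot be decided in time $O(2^{\varepsilon N})$.
\end{fact}

A fixed $\FOS$ sentence can be evaluated in time $3^t n^{O(1)}$ on a structure
with $n$ elements and $t$ tuples. Indeed, we can tabulate every subformula for
all subsets of the tuples and all values of its variables, and these subsets
have $3^t$ splits in total.

Fix $d$ and $k$, and take a 3-CNF formula with $N$ clauses of three literals
each. Let $n=|U|$ be the least multiple of $d+1$ with $nk\ge3N$, and let $E$ be
a disjoint union of cliques of size $d+1$. Identify the propositional variables
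with distinct pairs $(v,h)\in U\times\{1,\dots,k\}$. Divide the clauses into
groups of $k$, repeating a clause to fill the last group. A group is described
by a tuple in $U^{3k}$ and a pattern $\pi$ that lists the sign and the index $h$
of each literal. Put this tuple into a relation $P_\pi$.

Satisfiability is now expressed by a sentence that depends only on $k$. It says
that there are sets $X_1,\dots,X_k$ such that every tuple of every $P_\pi$
describes $k$ true clauses, where $(v,h)$ is true when $v\in X_h$. The structure
has $t\le(3d+1)N/k+O(1)$ tuples. For $k$ large enough, an equivalent $\FOS$
sentence would contradict Fact~\ref{fact:eth}.

For full $E$, take the least $n$ with $n^2k\ge3N$, identify the variables with
triples $(v,v',h)$, and use binary $X_h$ and relations $P_\pi$ of arity $6k$.
Then $t\le4N/k+O(\sqrt N)$, and the same contradiction follows.

\begin{proposition}\label{prop:eth}
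Assume ETH.
\begin{enumerate}
\item For every $d$ there is an existential monadic sentence, over a vocabulary
depending on $d$, that has no $\FOS$ equivalent on the finite undirected
structures whose graph is $d$-regular.
\item There is an existential second-order sentence with binary quantifiers
that has no $\FOS$ equivalent on the finite structures in which $E$ is full.
\end{enumerate}
\end{proposition}

\section{Related Work}

The closest result is the embedding of Kuncak and Rinard~\cite{KR}, from which
we take the logic and the use of a split as an existential quantifier. On
infinite universes, Proposition~\ref{prop:one} replaces their unbounded family
of auxiliary relations by one binary relation, and Proposition~\ref{prop:main}
allows that relation to be part of the input. Their embedding also covers
finite universes, where Proposition~\ref{prop:eth} is an obstacle to the same
improvement.

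Without auxiliary relations, spatial conjunction has mainly been studied in the
graph logic of Cardelli, Gardner and Ghelli~\cite{CGG}, whose models are finite
labelled directed multigraphs. Dawar, Gardner and Ghelli~\cite{DGG} showed that
it is contained in monadic second-order logic with edge quantification, that
the two agree on strings, and that it defines complete problems for every level
of the polynomial hierarchy. Antonopoulos and Dawar~\cite{AD}, strengthening a
result of Marcinkowski~\cite{Mar}, showed that the containment is strict even
on forests. Propositions~\ref{prop:monadic} and~\ref{prop:finite} concern
symmetric relations of large degree, and so do not conflict with this
separation.

Brochenin, Demri and Lozes~\cite{BDL} proved that separation logic with spatial
implication captures weak second-order logic on finite heaps. Demri and
Deters~\cite{DD} obtained this with two variables and no spatial conjunction.
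These encodings recognize a location by its number of predecessors, an idea
that we use for colours. They write into newly allocated cells, whereas we can
only delete tuples of the input. De Boer, Hiep and de Gouw~\cite{BHG} study
separation logic with infinite heaps. Iosif and Zuleger~\cite{IZ} compare
second-order logics with a logic of separated relations that has inductive
definitions and no general negation.

Several other ingredients are known. Determining the direction of an edge from
the colours of its ends is used by Courcelle~\cite{Cou} and
Blumensath~\cite{Blu} to eliminate edge quantifiers on sparse graphs. The
reduction of second-order to monadic quantifiers by a coding of pairs is
classical; see, for example,~\cite{BS}. Lemma~\ref{lem:cut} is a composition
argument in the style of Feferman and Vaught~\cite{FV}. Our use of the local
lemma follows its use for domatic partitions~\cite{FHKS}. The new step is to
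simulate arbitrarily many nested quantifiers inside the input relation while
certifying that neither the input nor the earlier choices have changed.

\section{Conclusions}

On structures that contain an inseparable infinite undirected graph,
first-order logic with spatial conjunction is second-order logic, with no
change of vocabulary. Among countable graphs whose degrees are all infinite,
inseparability is exactly the condition for this to hold on all expansions. The
same construction gives monadic second-order logic on all graphs of full
degree, and on finite graphs whose minimum degree is a sufficiently large
multiple of the logarithm of their maximum degree.

The proofs use symmetry of the edge relation and many edges at every vertex.
We have not determined whether the main result extends to directed graphs whose
underlying graph is inseparable, or to locally finite graphs such as the
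infinite grid. We also do not know whether the factor $\ln(\Delta+2)$ in
Proposition~\ref{prop:finite} can be removed.

\begin{thebibliography}{99}

\bibitem{AS} N.~Alon and J.~H. Spencer.
\newblock {\em The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{AD} T.~Antonopoulos and A.~Dawar.
\newblock Separating graph logic from MSO.
\newblock In {\em FoSSaCS}, volume 5504 of {\em LNCS}, 2009.

\bibitem{BS} J.~T. Baldwin and S.~Shelah.
\newblock Second-order quantifiers and the complexity of theories.
\newblock {\em Notre Dame Journal of Formal Logic}, 26(3):229--303, 1985.

\bibitem{Blu} A.~Blumensath.
\newblock Guarded second-order logic, spanning trees, and network flows.
\newblock {\em Logical Methods in Computer Science}, 6(1:4), 2010.

\bibitem{BHG} F.~S. de Boer, H.-D.~A. Hiep, and S.~de Gouw.
\newblock The logic of separation logic: Models and proofs.
\newblock In {\em TABLEAUX}, 2023.

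\bibitem{BDL} R.~Brochenin, S.~Demri, and \'E.~Lozes.
\newblock On the almighty wand.
\newblock {\em Information and Computation}, 211:106--137, 2012.

\bibitem{CGG} L.~Cardelli, P.~Gardner, and G.~Ghelli.
\newblock A spatial logic for querying graphs.
\newblock In {\em ICALP}, volume 2380 of {\em LNCS}, 2002.

\bibitem{Cou} B.~Courcelle.
\newblock The monadic second-order logic of graphs XIV: Uniformly sparse graphs
and edge set quantifications.
\newblock {\em Theoretical Computer Science}, 299:1--36, 2003.

\bibitem{DGG} A.~Dawar, P.~Gardner, and G.~Ghelli.
\newblock Expressiveness and complexity of graph logic.
\newblock {\em Information and Computation}, 205(3):263--310, 2007.

\bibitem{DD} S.~Demri and M.~Deters.
\newblock Expressive completeness of separation logic with two variables and no
separating conjunction.
\newblock {\em ACM Transactions on Computational Logic}, 17(2), 2016.

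\bibitem{FV} S.~Feferman and R.~L. Vaught.
\newblock The first order properties of products of algebraic systems.
\newblock {\em Fundamenta Mathematicae}, 47:57--103, 1959.

\bibitem{FHKS} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan.
\newblock Approximating the domatic number.
\newblock {\em SIAM Journal on Computing}, 32(1):172--195, 2002.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{IZ} R.~Iosif and F.~Zuleger.
\newblock Expressiveness results for an inductive logic of separated relations.
\newblock In {\em CONCUR}, 2023.

\bibitem{KR} V.~Kuncak and M.~Rinard.
\newblock On spatial conjunction as second-order logic.
\newblock Technical Report 970, MIT CSAIL, 2004. arXiv:cs/0410073.

\bibitem{Mar} J.~Marcinkowski.
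\newblock On the expressive power of graph logic.
\newblock In {\em CSL}, 2006.

\bibitem{Reynolds} J.~C. Reynolds.
\newblock Separation logic: A logic for shared mutable data structures.
\newblock In {\em LICS}, pages 55--74, 2002.

\end{thebibliography}
\end{document}
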